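# Minimax estimation of a varying residual density when the mean function is rough

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately the residual density of a nonparametric regression can be learned, in total variation, from a fixed quasi-uniform design in $p$ dimensions. The mean function has Hölder smoothness $\alpha$. The residual density has exponential tails, smoothness $\beta$ in the response and smoothness $\gamma$ in the predictors. We prove a lower bound with four regimes. It applies to every estimator and every posterior, even when the residual densities are known to be symmetric. Outside the range $p\ge2$, $\beta<1<\alpha<\gamma/\beta$, we attain the bound up to logarithmic factors with estimators that know the smoothness. The main new obstruction, proved by a percolation argument, is that a rough mean can conceal the sign of a fine oscillation in the residual density. For example, with one predictor, homoscedastic errors and $\beta=2$, the rate for directly observed errors is attainable up to logarithms exactly when $\alpha\ge1/3$.

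**Keywords** Error density · Information percolation · Minimax lower bound · Nonparametric regression · Posterior contraction · Symmetric residuals

## 1 Introduction

A regression model with a flexible error distribution has two infinite-dimensional unknowns. For a response $y$ and predictors $\mathbf x\in[0,1]^p$, write

$$y=\eta(\mathbf x)+\epsilon,\qquad \epsilon\sim f_{\mathbf x}, \tag{1}$$

where each residual density $f_{\mathbf x}$ has mean zero. Our interest is in $f$, and in how much is lost because the residuals can only be seen through the unknown function $\eta$.

Several Bayesian methods assign separate priors to the two parts of (1). Griffin and Steel (2010) used dependent Dirichlet processes for the residuals. Pati and Dunson (2014) combined a Gaussian process for $\eta$ with symmetric probit stick-breaking mixtures for $f_{\mathbf x}$. For the residual density, their Theorem 1 asserts weak posterior consistency, under a fixed design, homoscedastic errors and a continuous mean. It gives no rate and does not cover varying densities. We ask how far such a result can be improved, by any prior.

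The frequentist literature has mainly sought conditions under which the mean does no harm. Efromovich (2005), answering a question of Pinsker, showed that the error density can be estimated as well as if the errors were observed, under conditions that include differentiability of the mean. Samb (2011) analyzed kernel estimators based on fitted residuals. The effect of a rough mean is understood for the residual *variance*. On a regular design it adds a term $n^{-2\alpha/p}$ to the minimax error (Wang et al. 2008; Cai et al. 2009). Random designs are treated by Shen et al. (2020) and Aronow and Lopatto (2026). We know of no corresponding characterization for the residual density.

These results suggest that the rate for $f$ is the slower of the known-mean rate and $n^{-2\alpha/p}$. We show that this is false. For $\beta\ge1$, the minimax rate is, up to logarithms,

$$n^{-1/(2+1/\beta+p/\gamma)}\;+\;n^{-2\alpha/p}\;+\;n^{-\alpha\beta/(2\alpha+p)}. \tag{2}$$

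The last term is the size of the features of $f$ whose width equals the estimation error of $\eta$. For $\beta<1$, such features are strong enough to align neighboring observations, and two further exponents appear.

Our main lower bound uses an oscillating perturbation of a density, as in deconvolution (Fan 1991). It also compares weak local observations with erasures, an idea from information percolation (Polyanskiy and Wu 2020; Abbe and Boix-Adserà 2020). The new step is to split each response into a Gaussian observation and a phase, and to show that a random Hölder mean makes the phase nearly uniform on every cluster that is not erased.

Section 2 describes the model and Sect. 3 states the bounds. Section 4 constructs the estimators, and Sect. 5 discusses what remains open. All proofs are in the Appendix.

## 2 Nonparametric regression modeling

### 2.1 Data structure and model

We observe independent responses $y_i=\eta(\mathbf x_i)+\epsilon_i$, with $\epsilon_i\sim f_{\mathbf x_i}$, at fixed points $\mathbf x_1,\dots,\mathbf x_n$ of $\mathcal X=[0,1]^p$. The points may depend on $n$.

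**Assumption 1** For a constant $D\ge1$, distinct design points are at least $n^{-1/p}/D$ apart in the maximum norm, and every point of $\mathcal X$ is within $Dn^{-1/p}$ of a design point.

Regular grids satisfy the assumption. It implies that a cube of side $t$ in $\mathcal X$ contains of the order of $nt^p$ design points once $nt^p$ is large.

### 2.2 Classes of mean functions and residual densities

For $s>0$, let $s^-$ be the largest integer strictly below $s$. The Hölder norm $\|h\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $s^-$ and the $(s-s^-)$-Hölder constants of those of order $s^-$.

Fix $\alpha,\beta>0$, $\gamma\in(0,\infty]$ and $L\ge1$. Let $\Theta$ consist of the pairs $(\eta,f)$ such that

1. $\|\eta\|_{C^\alpha}\le L$;
2. each $f_{\mathbf x}$ is a mean zero density with $\|f_{\mathbf x}\|_{C^\beta}\le L$ and $f_{\mathbf x}(y)\le Le^{-|y|/L}$;
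3. for each $y$, the map $\mathbf x\mapsto f_{\mathbf x}(y)$ has $C^\gamma$ norm at most $L$.

The value $\gamma=\infty$ denotes the *homoscedastic* model, in which $f_{\mathbf x}$ does not depend on $\mathbf x$. In that case we set $1/\gamma=0$ and $\gamma^-=0$. Let $\Theta_s\subset\Theta$ be the subclass in which every $f_{\mathbf x}$ is symmetric about zero.

We use the losses

$$d_1(f,f')=\int_{\mathcal X}\|f_{\mathbf x}-f'_{\mathbf x}\|_1\,\mathrm d\mathbf x\;\le\; d_\infty(f,f')=\sup_{\mathbf x}\|f_{\mathbf x}-f'_{\mathbf x}\|_1 .$$

Lower bounds are proved for $\Theta_s$ and $d_1$, and upper bounds for $\Theta$ and $d_\infty$.

Throughout, $\ell=\log n$, $A=4+4p/\alpha$, and $\phi$ is the standard normal density. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha,\beta,\gamma,p,D,L$.

## 3 Minimax properties

Define $\kappa=\max(\kappa_1,\kappa_2,\kappa_3,\kappa_4)$, where

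$$\kappa_1=2+\frac1\beta+\frac p\gamma,\qquad \kappa_2=\frac p{2\alpha},\qquad \kappa_3=\frac{2\min(\beta,1)}{\beta}+\frac p{\alpha\beta},\qquad \kappa_4=\frac2\beta+\frac p{\max(\gamma,\alpha\beta)}.$$

The rate for a known mean is $n^{-1/\kappa_1}$, and $n^{-1/\kappa_2}$ is the term familiar from variance estimation. The other two exponents come from the following densities. For large $T$, let $g$ be the convolution of $\phi$ with the uniform density on $[-\pi/T,\pi/T]$, and put

$$f^{\pm}(y)=g(y)\{1\pm T^{-\beta}\cos(Ty)\}. \tag{3}$$

The characteristic function of $g$ vanishes at $T$ and $2T$. Hence $f^\pm$ are symmetric densities, and

$$\|f^+-f^-\|_1\ge 2T^{-\beta}\int g(y)\cos^2(Ty)\,\mathrm dy=T^{-\beta}. \tag{4}$$

They satisfy condition 2 of Sect. 2.2 with a constant that does not depend on $T$. They also meet the regularity conditions of Pati and Dunson (2014, Theorem 1), since they are bounded, have Gaussian tails and satisfy $|\log f^\pm(y)|\le C(1+y^2)$.

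**Proposition 1** *Suppose Assumption 1 holds, and let $T^{\beta\kappa_3}=n\ell^A$. There is a prior on $\{\eta:\|\eta\|_{C^\alpha}\le L\}$ under which the marginal distributions of $(y_1,\dots,y_n)$ for the residual densities $f^+$ and $f^-$ have total variation distance tending to zero.*

**Theorem 1** *Suppose Assumption 1 holds and $L\ge L_0(\alpha,\beta,\gamma,p,D)$. For all large $n$, every estimator $\hat f$, possibly randomized, satisfies*

$$\sup_{(\eta,f)\in\Theta_s}\mathsf E\,d_1(\hat f,f)\ \ge\ c\,(n\ell^A)^{-1/\kappa}.$$

*Remark 1* A draw from a posterior is a randomized estimator. Theorem 1 therefore bounds the worst-case expected posterior loss for every prior on $(\eta,f)$, including all those of Pati and Dunson (2014).

**Theorem 2** *Suppose Assumption 1 holds, together with at least one of the conditions*

$$\text{(a) }\beta\ge1,\qquad \text{(b) }\alpha\beta\ge\gamma,\qquad \text{(c) }\alpha\le1,\qquad \text{(d) }p=1 .$$

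*There is an estimator $\hat f$, depending on $\alpha,\beta,\gamma,L$, such that for all large $n$*

$$\sup_{(\eta,f)\in\Theta}\mathsf E\,d_\infty(\hat f,f)\ \le\ C\ell\,(n/\ell^A)^{-1/\kappa}.$$

Under these conditions the minimax exponent is $1/\kappa$, and assuming symmetry does not improve it. We can now say exactly when an unknown mean leaves the exponent unchanged.

**Corollary 1** *In the setting of Theorem 1, let $\gamma=\infty$, and suppose that $p=1$ or $\beta\ge1$. The known-mean rate $n^{-\beta/(2\beta+1)}$ is attainable up to logarithmic factors if and only if*

$$\beta\ge\frac12\qquad\text{and}\qquad \frac\alpha p\ \ge\ \max\left\{\frac1{2\max(\beta,1)-1},\ \frac{\beta}{4\beta+2}\right\}.$$

For instance, let $p=1$, $\beta=2$ and $\alpha=1/4$. The term from variance estimation is then only $n^{-1/2}$. Yet the minimax rate for the density is $n^{-1/3}$ up to logarithms, against $n^{-2/5}$ for observed errors.

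*Remark 2* The proof of Proposition 1 uses the design only through an upper bound on the number of points in each cube of one partition. That bound holds with probability tending to one for an i.i.d. design with bounded density. The lower bound with exponent $1/\kappa_3$ therefore holds for such designs too.

## 4 Construction of the estimators

We need two standard tools. The first is local polynomial reproduction (see Wendland 2005).

**Lemma 1** *There is an integer $M$ with the following property. Divide any cube $W$ into $M^p$ congruent cubes $B$, called its blocks, and let $\mu_B$ be any probability measure on $B$. For each $\mathbf x\in W$ there are weights with $\sum_B|w_B(\mathbf x)|\le2$ such that*

$$P(\mathbf x)=\sum_Bw_B(\mathbf x)\int P\,\mathrm d\mu_B$$

*for all polynomials $P$ of degree at most $\max(\alpha^-,\gamma^-)$.*

The second is the minimum distance selection of Yatracos (1985). For an array $h=(h_i)_{i\in I}$ of integrable functions, put $\|h\|_I=|I|^{-1}\sum_{i\in I}\|h_i\|_1$.

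**Lemma 2** *Let $y_i$, $i\in I$, be independent with densities $q_i$, and let $\mathcal G$ be a finite family of arrays. There is a data-based choice $\hat h\in\mathcal G$ such that, for each $r>0$, with probability at least $1-2|\mathcal G|^2e^{-|I|r^2/2}$,*

$$\|\hat h-q\|_I\le3\min_{h\in\mathcal G}\|h-q\|_I+2r .$$

In this section, set

$$T=(n/\ell^A)^{1/(\beta\kappa)},\qquad r=T^{-\beta}.$$

Partition $\mathcal X$ into congruent cubes $W$, called *windows*, with centers $\mathbf x_W$ and side $b\asymp r^{1/\gamma}$. Take $b=1$ if $\gamma=\infty$. Since $\kappa\ge\max(\kappa_1,\kappa_2)$,

$$nb^p\ge c\,\ell^ATr^{-2},\qquad n^{-2\alpha/p}\le r. \tag{5}$$

Let $k_0=\beta^-$. To split the sample, partition $\mathcal X$ separately into cubes of side $\asymp n^{-1/p}$, called *tiles*. Take them large enough that each block of a tile contains at least $k_0+2$ design points. From each such block, assign one point to each of the disjoint folds $I_*,I_0,I_1,\dots,I_{k_0}$. Every fold has of the order of $nt^p$ points in any cube of side $t$ with $nt^p$ large. We write $\mathrm{av}_B$ for the average over $\{i\in I_0:\mathbf x_i\in B\}$.

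Both estimators minimize a continuous criterion over $\Theta$, which is compact in the uniform norm. Measurable minimizers therefore exist.

### 4.1 Bias correction, for $\beta\ge1$ or $\alpha\beta\ge\gamma$

In this case the mean can be estimated to accuracy $o(1/T)$. We then remove the bias of a kernel estimator by treating neighboring responses as approximate replicates. This is in the spirit of difference-based variance estimation and of deconvolution with repeated measurements (Li and Vuong 1998).

*Step 1. Pilot estimate:* Partition $\mathcal X$ into cubes of side $\asymp(T\ell)^{-1/\alpha}$. On each cube let $\tilde\eta(\mathbf x)=\sum_Bw_B(\mathbf x)\bar y_B$. Here $\bar y_B$ is the mean response of fold $I_*$ in block $B$, and the weights are those of Lemma 1 for the corresponding empirical design measures. Put $u_i=\eta(\mathbf x_i)-\tilde\eta(\mathbf x_i)$.

*Step 2. Estimate the powers of $u_i$:* For $i\in I_0$, let $e_{i0}=y_i-\tilde\eta(\mathbf x_i)$. For $1\le j\le k_0$, let

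$$e_{ij}=\sum_l w_l(\mathbf x_i)y_l-\tilde\eta(\mathbf x_i),$$

where $l$ runs over the points of $I_j$ in the tile of $\mathbf x_i$ and the weights come from Lemma 1. Define $U_{i0}=1$ and

$$U_{ik}=e_{i0}\sum_{j=1}^k\ \prod_{1\le l\le k,\ l\ne j}e_{il}\;-\;(k-1)\prod_{l=1}^ke_{il},\qquad 1\le k\le k_0. \tag{6}$$

*Step 3. Match kernel estimates:* Let $K$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k_0$. Put $K_T(y)=TK(Ty)$.

For a candidate $f'$ and a window $W$, take the Taylor polynomial of degree $\gamma^-$ of $\mathbf x\mapsto f'_{\mathbf x}(y)$ at $\mathbf x_W$. Convolve it in $y$ with $K_T$, and call the result $P^{f'}(\mathbf x,y)$. For each block $B$ of $W$, set

$$\hat g_B(y)=\mathrm{av}_B\,K_T(y-e_{i0}),\qquad M_B(f',y)=\mathrm{av}_B\sum_{k=0}^{k_0}\frac{(-1)^k}{k!}\,U_{ik}\,\partial_y^kP^{f'}(\mathbf x_i,y).$$

Let $\hat f$ minimize $\max_B\sup_y|\hat g_B(y)-M_B(f',y)|$ over the class, the maximum being over the blocks of all windows.

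### 4.2 Alignment, for $\beta<1$, $\alpha\le1$ and $\alpha\beta<\gamma$

Now the mean need not be estimable to accuracy $1/T$. We first learn the shape of the density up to shifts, and then determine its center. Write $q(\mathbf x,y)=f_{\mathbf x}(y-\eta(\mathbf x))$ and $\mathcal V=T^{-1}\mathbb Z\cap[-3L,3L]$. Divide each block of each window into congruent *cells* $Q$ of side $t\asymp T^{-1/\alpha}$. This is possible because $\alpha\beta<\gamma$.

*Step 1. Fit each window:* Apply Lemma 2 to the points of $I_*$ in $W$ and the family $\mathcal G_W$ of functions $P(\mathbf x,y-v(\mathbf x))$ of the following form.

- The shift $v$ is constant on cells and takes values in $\mathcal V$.
- On each bin $k/T\le y<(k+1)/T$ with $|k|\le L\ell T$, the function $P$ is a polynomial in $(\mathbf x-\mathbf x_W)/b$ of degree at most $\gamma^-$, with coefficients in $r\mathbb Z\cap[-2L,2L]$. Outside these bins $P=0$.

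Call the selected function $q^*$.

*Step 2. Refit each cell:* Let $\mathcal H_W$ consist of the functions

$$(\mathbf x,y)\mapsto\sum_Bw_B(\mathbf x)\,q^*(\mathbf z_B,y+v_B). \tag{7}$$

Here $\mathbf z_B$ is any design point in block $B$ of $W$, $v_B\in\mathcal V$, and the weights are those of Lemma 1 for the point masses at the $\mathbf z_B$. In each cell $Q\subset W$, apply Lemma 2 to $\mathcal H_W$ and the points of $I_0$ in $Q$. Call the result $\tilde q$, and write $\|\cdot\|_Q$ for the corresponding norm.

*Step 3. Center:* Let $(\hat\eta,\hat f)$ minimize

$$\frac1{\ell r}\max_Q\|q'-\tilde q\|_Q+T\max_B\big|\mathrm{av}_B\{y_i-\eta'(\mathbf x_i)\}\big| \tag{8}$$

over $(\eta',f')\in\Theta$, where $q'(\mathbf x,y)=f'_{\mathbf x}(y-\eta'(\mathbf x))$.

## 5 Discussion

Modeling the mean and the residual density separately raises a question of its own: how well can the data tell the two apart? Theorems 1 and 2 answer it for Hölder classes, up to logarithms, and so give the target for any rate theorem on the residual density in models such as that of Pati and Dunson (2014). We do not claim that their posterior reaches this target. Our estimators use the smoothness parameters and are not designed for computation.

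In the range $p\ge2$, $\beta<1<\alpha<\gamma/\beta$, Theorem 1 holds but we have not matched it in general. The centering step uses the fact that $\hat\eta-\eta$ varies by $O(1/T)$ on a cell, which may fail for $\alpha>1$. The exact logarithmic factors, adaptation to smoothness and matching upper bounds for random designs are also open.

## Appendix: proofs of main results

All statements below are for sufficiently large $n$. Cubes in a partition are taken half-open where necessary.

### Proof of Proposition 1

Put $a=T^{-\beta}$ and $s=\ell^2/T$. Choose $t\asymp(\ell^4/T)^{1/\alpha}$ with $1/t$ an integer, and let $m=nt^p$. The definition of $T$ gives $m\asymp T^{2\min(\beta,1)}\ell^{-4}$. Hence $m\to\infty$ and

$$ma^2\le C\ell^{-4},\qquad m\le Cs^{-2}. \tag{9}$$

Partition $\mathcal X$ into cubes $Q$ of side $t$. Each contains at most $Cm$ design points.

*Step 1. The random mean.* Let $\lambda\ge0$ be smooth and supported in $(-1,1)^p$, with $\sum_{k\in\mathbb Z^p}\lambda(\cdot-k)=1$. Define

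$$\eta(\mathbf x)=\sum_{k\in\{0,\dots,1/t\}^p}Z_k\,\lambda(\mathbf x/t-k),\qquad Z_k\overset{\text{iid}}{\sim}\mathrm N(0,s^2).$$

At each point of a cube $Q$, $\eta$ is a convex combination of the $2^p$ coefficients at the corners of $Q$.

The event $E=\{\max_k|Z_k|\le s\ell\}$ has probability at least $1-Cne^{-\ell^2/2}$. On $E$, we have $\|\eta\|_{C^\alpha}\le Ct^{-\alpha}s\ell\le C/\ell$. The required prior is the law of $\eta$ given $E$. We work with the unconditioned $Z$ until the last step.

*Step 2. Separating the phase.* Let $\omega=0$ under $f^+$ and $\omega=\pi$ under $f^-$. Given $Z$, draw independent variables $\xi_i\sim\mathrm N(\eta(\mathbf x_i),1)$ and $\vartheta_i\in\mathbb R/2\pi\mathbb Z$, where $\vartheta_i$ has density

$$1+a\cos\{\vartheta-T\eta(\mathbf x_i)-\omega\}$$

with respect to the uniform distribution. Let $y_i$ be the unique point of $[\xi_i-\pi/T,\xi_i+\pi/T)$ with $Ty_i=\vartheta_i$ modulo $2\pi$.

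Given $Z$ and $\xi_i$, the density of $y_i$ is

$$\frac T{2\pi}\,1\{|y-\xi_i|\le\pi/T\}\,\big[1+a\cos\{T(y-\eta(\mathbf x_i))-\omega\}\big].$$

Integrating out $\xi_i$ gives $f^\pm(y-\eta(\mathbf x_i))$. The map $(\xi,\vartheta)\mapsto y$ does not involve $\omega$, so it suffices to compare the two laws of $(\xi,\vartheta)$.

*Step 3. Erasing the phases in most cubes.* For a cube $Q$, let $z_Q\in\mathbb R^{2^p}$ list the values $TZ_k+\omega$ at its corners. The phases in $Q$ have joint density $\rho_Q(\cdot\mid z_Q)$, where

$$\rho_Q(\vartheta\mid z)=\prod_{\mathbf x_i\in Q}\{1+a\cos(\vartheta_i-\lambda_i'z)\}$$

and each $\lambda_i$ is a probability vector. In particular, $\rho_Q(\cdot\mid z+2\pi\mathbf 1)=\rho_Q(\cdot\mid z)$. Let

$$\mathcal Z=\{z:\max_{k,k'}|z_k-z_{k'}|\le2\ell^3\},\qquad \underline\rho_Q=\inf_{z\in\mathcal Z}\rho_Q(\cdot\mid z).$$

We claim that $\int\underline\rho_Q\ge1-4/\ell$, the integral being with respect to uniform phases.

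For fixed $z$ and uniform phases, Hoeffding's inequality and (9) give

$$\Pr\Big\{\sum_{\mathbf x_i\in Q}a\cos(\vartheta_i-\lambda_i'z)<-1/\ell\Big\}\le e^{-c\ell^2}.$$

Modulo $2\pi\mathbf 1$, the set $\mathcal Z$ has a $1/n$-net with at most $n^C$ points. Moving $z$ by $1/n$ changes the sum by at most $a\le1/\ell$. Also $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With (9), these facts give $\underline\rho_Q\ge e^{-3/\ell}$ outside a set of probability $n^Ce^{-c\ell^2}$, which proves the claim.

Put $R_Q=\underline\rho_Q/\int\underline\rho_Q$. For $z\in\mathcal Z$ we can write

$$\rho_Q(\cdot\mid z)=(1-4/\ell)\,R_Q+(4/\ell)\,S_Q(\cdot\mid z),$$

with $S_Q(\cdot\mid z)$ a probability density. For $z\notin\mathcal Z$, set $S_Q(\cdot\mid z)=R_Q$. Then

$$S_Q(\cdot\mid z+2\pi\mathbf 1)=S_Q(\cdot\mid z)\quad\text{for all }z. \tag{10}$$

Now modify the experiment. Declare each cube *open* with probability $4/\ell$, independently of the other cubes and of $(Z,\xi)$. Draw its phases from $S_Q(\cdot\mid z_Q)$ if it is open, and from $R_Q$ otherwise. On $E$ every $z_Q$ lies in $\mathcal Z$, so the conditional law of $(\xi,\vartheta)$ given $Z$ is unchanged there.

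Call two cubes adjacent if they share a corner. At most $C^j$ connected sets of $j$ cubes contain a given cube. Hence, with probability at least $1-n(4C/\ell)^{\ell}\to1$, every cluster of open cubes has fewer than $\ell$ members. Fix such a configuration, and let $V_1,\dots,V_J$ be the corner sets of its clusters. They are disjoint, with $|V_j|\le2^p\ell$ and $J\le n$.

*Step 4. The phase of each cluster is nearly uniform.* Let $\Lambda$ be the matrix with entries $\lambda(\mathbf x_i/t-k)$. Its row sums are one and its column sums are at most $Cm$, so $\|\Lambda'\Lambda\|\le Cm$. Given $\xi$, the vector $Z$ is Gaussian with covariance

$$(s^{-2}I+\Lambda'\Lambda)^{-1}\succeq vI,\qquad v=cs^2,$$

by (9). Since the $V_j$ are disjoint, $\sum_jv|V_j|^{-1}\mathbf 1_{V_j}\mathbf 1_{V_j}'\preceq vI$. Given $\xi$ and the open cubes, we may therefore represent

$$Z=Z^0+\sum_{j=1}^JG_j\mathbf 1_{V_j},\qquad G_j\sim\mathrm N(0,v/|V_j|),$$

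with $Z^0,G_1,\dots,G_J$ independent and Gaussian. None of these distributions involves $\omega$.

Condition on $Z^0$ as well. By (10), the law of all the phases depends on $(G_1,\dots,G_J,\omega)$ only through the angles $TG_j+\omega$ modulo $2\pi$. These angles are independent wrapped normals with variance parameters $\sigma_j^2=T^2v/|V_j|\ge c\ell^3$. Their densities,

$$1+2\sum_{k\ge1}e^{-k^2\sigma_j^2/2}\cos\{k(\cdot-\omega)\},$$

are within $Ce^{-c\ell^3}$ of one. So the conditional laws of the phases for $\omega=0$ and $\omega=\pi$ differ by at most $Cne^{-c\ell^3}$ in total variation.

It follows that the two laws of $(\xi,\vartheta)$ in the modified experiment differ by $o(1)$. Conditioning on $E$ changes each by at most $\Pr(E^c)=o(1)$, and yields the original experiment with the required prior. $\square$

### Proof of Theorem 1

We treat the four exponents separately. In each construction the Hölder norms and tail constants are bounded independently of $n$ and $L$. This determines $L_0$.

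We use Assouad's lemma in the following form (Tsybakov 2009, Sect. 2.7.2). Suppose the parameters are indexed by $\omega\in\{\pm1\}^J$, and there are disjoint sets $D_j\subset\mathcal X\times\mathbb R$ on which $f$ depends only on $\omega_j$. Suppose the two versions on $D_j$ differ by at least $\Delta$ in $L_1(D_j)$. If changing one coordinate changes the law of the data by at most $1-c$ in total variation, then the maximal $d_1$ risk is at least $cJ\Delta/2$. The total variation condition holds when the squared Hellinger distances of the individual observations tend to zero uniformly and have a bounded sum.

Fix smooth functions $\psi,\varphi$ with values in $[0,1]$, supported in $(-1/2,1/2)^p$, such that $\psi(0)=1$ and $\varphi=1$ on the support of $\psi$. For a partition of $\mathcal X$ into cubes $W_j$ of side $b$, let $\psi_j,\varphi_j$ be their rescaled copies on $W_j$. When $\gamma=\infty$, use one cube and $\psi_1=\varphi_1\equiv1$.

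*The exponent $\kappa_1$.* Let $T^{\beta\kappa_1}=n$, $b\asymp T^{-\beta/\gamma}$ and $\eta=0$. Take a smooth $\chi\not\equiv0$ supported in $(0,1)$ with $\int\chi=0$, and put

$$f_{\mathbf x}(y)=\phi(y)+T^{-\beta}\sum_j\ \sum_{0\le k\le T-1}\omega_{jk}\,\psi_j(\mathbf x)\,\chi(T|y|-k).$$

Changing one sign gives a Hellinger sum of at most $Cnb^pT^{-2\beta-1}\le C$. Here $J\asymp Tb^{-p}$ and $\Delta\asymp b^pT^{-\beta-1}$. The risk is therefore at least $cT^{-\beta}=cn^{-1/\kappa_1}$.

*The exponent $\kappa_2$.* This adapts the idea of Wang et al. (2008). Let $h=n^{-\alpha/p}$ and

$$\eta(\mathbf x)=h\sum_i\omega_i\,\psi\{Dn^{1/p}(\mathbf x-\mathbf x_i)\},$$

with independent uniform signs. The bumps have disjoint supports. With residual density $\phi$, the data have exactly the same marginal law as with mean zero and residual density $f'=\{\phi(\cdot-h)+\phi(\cdot+h)\}/2$. Integrating against $\cos y$ shows that $\|f'-\phi\|_1\ge e^{-1/2}(1-\cos h)$. The risk is at least $ch^2=cn^{-1/\kappa_2}$.

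*The exponent $\kappa_3$.* By Proposition 1 and (4), any estimator has loss at least $T^{-\beta}/2$ with probability at least $1/2-o(1)$ under one of the two mixtures. The risk is at least $c(n\ell^A)^{-1/\kappa_3}$.

*The exponent $\kappa_4$.* Let $T^{\beta\kappa_4}=n$, $a=T^{-\beta}$ and $b\asymp T^{-\min(\beta/\gamma,1/\alpha)}$, so that $nb^p\asymp T^2$. For $\mathbf x\in W_j$, put

$$f_{\mathbf x}(y)=g(y)\{1+\omega_j\,a\,\psi_j(\mathbf x)\cos(Ty)\},\qquad \eta(\mathbf x)=1\{\omega_j=-1\}\,\frac\pi T\,\varphi_j(\mathbf x).$$

The choice of $b$ bounds both Hölder norms in $\mathbf x$. A shift by $\pi/T$ reverses the sign of the cosine. Hence, for either value of $\omega_j$, the density of the response is

$$g(y-\eta(\mathbf x))\{1+a\,\psi_j(\mathbf x)\cos(Ty)\}.$$

The second factor is at most two and does not depend on $\omega_j$. Since $g$ is a convolution with $\phi$, the squared Hellinger distance between $g$ and $g(\cdot-u)$ is at most $u^2/4$. Changing $\omega_j$ thus gives a Hellinger sum of at most $Cnb^pT^{-2}\le C$. We have $J\asymp b^{-p}$ and, by (4), $\Delta\asymp ab^p$. The risk is at least $ca=cn^{-1/\kappa_4}$.

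All four arguments apply to randomized estimators. Taking the largest bound completes the proof. $\square$

### Proof of Lemma 1

By scaling and equivalence of norms on polynomials, we can choose $M$ so that the oscillation of $P$ on every block is at most $\frac12\sup_W|P|$. Then $\sup_W|P|\le2\max_B|\int P\,\mathrm d\mu_B|$. So the linear functional $(\int P\,\mathrm d\mu_B)_B\mapsto P(\mathbf x)$ is well defined and has norm at most two for the maximum norm. A Hahn–Banach extension gives the weights. $\square$

### Proof of Lemma 2

For $h',h''\in\mathcal G$, let $s_i=\operatorname{sign}(h'_i-h''_i)$. Let $\hat h$ minimize

$$\delta(h)=\max_{h',h''}\Big||I|^{-1}\sum_{i\in I}\Big\{\int s_ih_i-s_i(y_i)\Big\}\Big|.$$

Hoeffding's inequality gives $\delta(q)\le r$ with the stated probability. On that event, for each $h\in\mathcal G$,

$$\|\hat h-h\|_I\le\delta(\hat h)+\delta(h)\le2\delta(h)\le2\|h-q\|_I+2r.$$

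The triangle inequality finishes the proof. $\square$

### Proof of Theorem 2

Call an event *likely* if its complement has probability $O(n^{-j})$ for every $j$, uniformly on $\Theta$. All probability bounds below are also uniform over windows, blocks and cells, so they can be combined by union bounds. Since $d_\infty\le2$, it suffices to show that $d_\infty(\hat f,f)\le C\ell r$ is likely. We repeatedly use the implication

$$|h(y)|\le C\min(r,e^{-|y|/L})\ \text{ for all }y\quad\Longrightarrow\quad\|h\|_1\le C\ell r. \tag{11}$$

**Case 1: $\beta\ge1$ or $\alpha\beta\ge\gamma$.** We use the estimator of Sect. 4.1. One of $\beta\kappa_3$ and $\beta\kappa_4$ equals $2+p/\alpha$, so $n\ge\ell^AT^{2+p/\alpha}$.

*The pilot.* Each block used by $\tilde\eta$ contains at least $cn(T\ell)^{-p/\alpha}\ge c\ell^4T^2$ points of $I_*$. By Bernstein's inequality, it is likely that all block averages of the errors are at most $1/(T\ell)$ in absolute value. Lemma 1 and Taylor's theorem then give

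$$\max_i|u_i|\le C/(T\ell). \tag{12}$$

From now on, condition on a realization of fold $I_*$ for which (12) holds.

*The powers of $u_i$.* For fixed $i$, the variables $e_{i0},\dots,e_{ik_0}$ are independent. We have $\mathsf Ee_{i0}=u_i$, and Lemma 1 gives $\mathsf Ee_{ij}=u_i+O(n^{-\alpha/p})$ for $j\ge1$.

Expression (6) is multilinear, so $\mathsf EU_{ik}$ is obtained by substituting these means. When all arguments equal $u_i$, its value is $u_i^k$. At that point its derivative with respect to each $e_{ij}$, $j\ge1$, is $(k-1)u_i^{k-1}-(k-1)u_i^{k-1}=0$. Hence, by (5),

$$|\mathsf EU_{ik}-u_i^k|\le Cn^{-2\alpha/p}\le Cr.$$

The $U_{ik}$ have bounded moments of every order. Those from different tiles are independent, and each tile contributes a bounded number of them. A block of a window contains $n_B\ge c\ell^ATr^{-2}$ points of $I_0$.

By the Marcinkiewicz–Zygmund inequality, a block average of $U_{ik}-\mathsf EU_{ik}$ with bounded deterministic weights exceeds $r$ in absolute value with probability $O\{(n_Br^2)^{-j}\}=O(T^{-j})$, for every $j$. Since $T$ grows polynomially in $n$, it is likely that

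$$\Big|\mathrm{av}_B\Big[(U_{ik}-u_i^k)\Big(\frac{\mathbf x_i-\mathbf x_W}b\Big)^{\nu}\Big]\Big|\le Cr \tag{13}$$

for all blocks $B$, all $k\le k_0$ and all multi-indices with $|\nu|\le\gamma^-$.

*The criterion.* For any $f'$ in the class, put $F^{f'}(\mathbf x,y)=(K_T*f'_{\mathbf x})(y)$. We have $\|K_T^{(k)}\|_1\le CT^k$. So, for $\mathbf x\in W$ and $k\le k_0$,

$$|F^{f'}-f'|\le Cr,\qquad|\partial_y^k(P^{f'}-F^{f'})|\le CT^kr,\qquad|\partial_y^kP^{f'}|\le C. \tag{14}$$

The last bound holds because $|\partial_y^kF^{f'}|\le C$ and $T^kr\le1$.

Let $\bar M_B$ be $M_B$ with $u_i^k$ in place of $U_{ik}$. By (14), $\partial_y^kP^{f'}(\cdot,y)$ is a polynomial in $(\mathbf x-\mathbf x_W)/b$ with bounded coefficients. Thus (13) gives

$$|M_B(f',y)-\bar M_B(f',y)|\le Cr\quad\text{for all }f',B,y. \tag{15}$$

Next, $\mathsf E\hat g_B(y)=\mathrm{av}_BF^f(\mathbf x_i,y-u_i)$. Taylor expansion in $u_i$ has remainder at most $C|u_i|^\beta\le Cr$. With (12) and (14), this gives $|\mathsf E\hat g_B(y)-\bar M_B(f,y)|\le Cr$.

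The summands of $\hat g_B(y)$ are bounded by $CT$ and have variance at most $CT$. By Bernstein's inequality and (5),

$$\Pr\{|\hat g_B(y)-\mathsf E\hat g_B(y)|>r\}\le2e^{-c\ell^A}.$$

Both functions are $CT^2$-Lipschitz, so a grid of polynomial size handles all $|y|\le\ell^2$. For $|y|>\ell^2$, it is likely that $\hat g_B$ vanishes identically, and its expectation is at most $Ce^{-c\ell^2}$ in absolute value.

Together with (15), these bounds show that it is likely that the criterion at the true $f$ is at most $Cr$. It is then at most $Cr$ at $\hat f$ as well, and (15) yields

$$|\bar M_B(\hat f,y)-\bar M_B(f,y)|\le Cr\quad\text{for all }B,y. \tag{16}$$

*Inversion.* Let $\Delta=\sup_{\mathbf x,y}|\hat f_{\mathbf x}(y)-f_{\mathbf x}(y)|$ and $H=P^{\hat f}-P^f$. On each window, (14) gives

$$|H-(\hat f-f)|\le Cr,\qquad|\partial_y^kH|\le CT^k(\Delta+r).$$

By (12), the terms with $k\ge1$ in (16) total at most $C(\Delta+r)/\ell$. Therefore

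$$|\mathrm{av}_BH(\mathbf x_i,y)|\le Cr+C\Delta/\ell.$$

Applying Lemma 1 to the polynomial $H(\cdot,y)$ gives $\Delta\le Cr+C\Delta/\ell$, and so $\Delta\le Cr$. Now (11) completes this case.

**Case 2: $\beta<1$, $\alpha\le1$ and $\alpha\beta<\gamma$.** We use the estimator of Sect. 4.2. Since $\kappa\ge\max(\kappa_3,\kappa_4)$,

$$nt^p\ge c\,\ell^Ar^{-2},\qquad nb^p\ge c\,\ell^AT^2. \tag{17}$$

Every mean function in the class varies by at most $C/T$ on a cell. By (11), Lemma 1 and Taylor's theorem, every $f'$ in the class satisfies

$$\|f'_{\mathbf x}(\cdot+v)-f'_{\mathbf x}\|_1\le C\ell r\quad\text{for }|v|\le C/T, \tag{18}$$

$$\Big\|f'_{\mathbf x}-\sum_Bw_B(\mathbf x)f'_{\mathbf z_B}\Big\|_1\le C\ell r\quad\text{for }\mathbf x\in W\text{ and any points }\mathbf z_B\in B. \tag{19}$$

*The window fit.* Approximate $\eta$ on each cell by an element of $\mathcal V$. On the $k$th bin, round the coefficients of the Taylor polynomial of $\mathbf x\mapsto f_{\mathbf x}(k/T)$. The mass of $f_{\mathbf x}$ outside the bins is at most $C/n\le Cr$. With (18), this gives a member of $\mathcal G_W$ within $C\ell r$ of $q(\mathbf x,\cdot)$ in $L_1$, for every $\mathbf x\in W$.

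Moreover,

$$\log|\mathcal G_W|\le C\ell^2T+C\ell(b/t)^p,\qquad nb^pr^2\ge c\,\ell^A\max\{T,(b/t)^p\},$$

by (5) and (17). Since $A>4$, Lemma 2 shows that it is likely that the average of $\|q^*(\mathbf x_i,\cdot)-q(\mathbf x_i,\cdot)\|_1$ over the points of $I_*$ in $W$ is at most $C\ell r$. Each block holds at least a fixed fraction of these points. So each block contains a design point $\mathbf z_B$ with

$$\|q^*(\mathbf z_B,\cdot)-q(\mathbf z_B,\cdot)\|_1\le C\ell r. \tag{20}$$

*The cell fit.* Condition on a realization of fold $I_*$ for which (20) holds. For a cell $Q\subset W$ with center $\mathbf x_Q$, choose $v_B\in\mathcal V$ within $1/T$ of $\eta(\mathbf z_B)-\eta(\mathbf x_Q)$.

By (18) and (20), $q^*(\mathbf z_B,\cdot+v_B)$ is within $C\ell r$ of $f_{\mathbf z_B}(\cdot-\eta(\mathbf x))$ in $L_1$, for every $\mathbf x\in Q$. By (19), the function (7) is then within $C\ell r$ of $q(\mathbf x,\cdot)$ throughout $Q$. Since $|\mathcal H_W|\le n^C$, Lemma 2 and (17) show that it is likely that

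$$\|\tilde q-q\|_Q\le C\ell r\quad\text{in every cell }Q.$$

*Centering.* By Bernstein's inequality and (17), it is likely that $|\mathrm{av}_B\,\epsilon_i|\le1/T$ in every block. The criterion (8) is then at most $C$ at the truth, and hence at $(\hat\eta,\hat f)$. Writing $\hat q(\mathbf x,y)=\hat f_{\mathbf x}(y-\hat\eta(\mathbf x))$, we obtain

$$\max_Q\|\hat q-q\|_Q\le C\ell r,\qquad\max_B|\mathrm{av}_B(\hat\eta-\eta)(\mathbf x_i)|\le C/T. \tag{21}$$

Fix a block $B$. It is convex and $\hat\eta-\eta$ is continuous, so this difference equals its block average at some point of $B$. Therefore $|\hat\eta-\eta|\le C/T$ on the whole cell containing that point.

The first bound in (21) holds in every cell, and in particular in this one. So the cell contains a design point $\mathbf z'_B$ with $\|\hat q(\mathbf z'_B,\cdot)-q(\mathbf z'_B,\cdot)\|_1\le C\ell r$. By (18),

$$\|\hat f_{\mathbf z'_B}-f_{\mathbf z'_B}\|_1\le C\ell r.$$

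Applying (19) to both $\hat f$ and $f$, with the points $\mathbf z'_B$, gives $d_\infty(\hat f,f)\le C\ell r$.

**Case 3: $p=1$ and $\beta<1<\alpha<\gamma/\beta$.** This is the only remaining case. For mean smoothness equal to either $\alpha$ or $1$, we have $\max(\kappa_2,\kappa_3)\le\kappa_1$ and $\kappa_4=2/\beta+1/\gamma$. Thus $\kappa$ is the same for both values. The class for smoothness $\alpha$ is contained in the class for smoothness one.

The proof of Case 2 used only $A>4$, and not the particular value of $A$. We may therefore apply it with mean smoothness one and the original $A$. $\square$

### Proof of Corollary 1

By Theorems 1 and 2, the known-mean rate is attainable up to logarithms exactly when $\kappa=\kappa_1=2+1/\beta$. The inequalities $\kappa_2\le\kappa_1$, $\kappa_3\le\kappa_1$ and $\kappa_4\le\kappa_1$ read, respectively,

$$p/\alpha\le4+2/\beta,\qquad p/\alpha\le2\max(\beta,1)-1,\qquad\beta\ge1/2. \qquad\square$$
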